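# The Size of Symmetric Parameter Graphs for Full-Kernel Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph metanetwork runs message passing on a graph that encodes another neural network. The computation graph respects every neural DAG automorphism and supports the forward pass, but it is large when weights are shared. Lim et al. (2024) introduced parameter graphs to avoid this cost. We ask how small a graph can be while keeping both properties. We consider convolutional networks over a finite group of order $n$, with full-size kernels and at least two hidden layers of equal width.

For circular convolution of prime-power length, only a constant factor can be saved: $\Theta(n^2)$ nodes and edges per kernel are needed, even for weights in general position. For periodic grids of fixed dimension $d$ and prime-power side, the optimum over all weights is $\Theta(n^{1+1/d})$. Both are cases of a formula that is tight up to absolute constants for all abelian groups, and up to $O(\log n)$ for all nilpotent groups. The lower bounds hold for message passing of any depth and feature dimension.

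## 1 Introduction

Metanetworks take the weights of other networks as input. The Graph Metanetworks (GMNs) of Lim et al. (2024) encode the input network as a graph and apply a graph neural network. On computation graphs, Lim et al. prove that GMNs are equivariant to neural DAG automorphisms and can express the forward pass.

A computation graph repeats a shared weight each time it is used. Lim et al. therefore propose *parameter graphs*, with one edge per parameter, for layers that include all group-equivariant linear maps. They aim for these graphs to have the correct permutation symmetries, and they leave the extension of their theory to parameter graphs open.

We show how far such an extension can go for group convolutions with full-size kernels. These include block-circulant layers (Ding et al., 2017) and full-kernel versions of the layers of Cohen and Welling (2016). In these networks each hidden channel can be translated independently without changing the function. The parameter graph of Lim et al. does not respect this symmetry. We allow any graph in its place, with arbitrary auxiliary nodes, edges and labels.

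| Group of order $n$ | All weights | General position |
|---|---|---|
| $\mathbb Z_n$, $n$ a prime power | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $\mathbb Z_q^d$, $q$ a prime power, $d\ge2$ fixed | $\Theta(n^{1+1/d})$ | $\Theta(n)$ |
| $\mathbb Z_2^d$ | $\Theta(n\log n)$ | $\Theta(n)$ |
| $\mathbb Z_n$, no prime-power divisor above $\sqrt n$ | $\Theta(n)$ | $\Theta(n)$ |
| p4 or p4m on a $2^k\times2^k$ torus | $\Theta(n^{3/2})$ | not determined |

*Table 1: Least size per kernel of a graph on which GMNs respect all neural DAG automorphisms and express the forward pass. A kernel has $n$ parameters and $n^2$ edges in the computation graph.*

Table 1 lists consequences of our results. When the signal length is a power of two, the computation graph is already optimal up to a constant factor, although the fast Fourier transform evaluates the layer in $O(n\log n)$ operations. For lengths with only small prime-power divisors, linear size suffices.

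## 2 Symmetric Graph Encodings

### 2.1 Group-convolutional networks

Fix a finite group $G$ of order $n\ge2$ and a continuous nonconstant activation $\sigma$. The input network has one input channel, $L\ge2$ hidden layers of $c\ge 1$ channels each, and one output channel. A channel holds a function on $G$. Channel $j$ is computed from the channels $i$ of the preceding layer by

$$h_j=\sigma\Big(b_j+\sum_i w_{ji}*h_i\Big),\qquad (w*a)(y)=\sum_{g\in G}w(yg^{-1})a(g).$$

Here $b_j\in\mathbb R$ and $w_{ji}\in\mathbb R^G$, and $\sigma$ is omitted at the output. We write $f_\theta(x)$ for the output on input $x$, and $C$ for the set of hidden channels.

There are $\kappa=(L-1)c^2$ *inner* kernels, meaning those that join two hidden channels. The network has $\Theta(\kappa n)$ parameters, and its computation graph has $\Theta(\kappa n^2)$ edges.

### 2.2 Neural DAG automorphisms

A neural DAG automorphism permutes the nodes of the computation graph, preserves its edges, fixes input, output and bias nodes, and sends tied edges to tied edges. It leaves $f_\theta$ unchanged (Lim et al., 2024, Proposition 1). Write $(i,g)$ for the neuron at position $g$ of channel $i$.

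**Proposition 1.** *The neural DAG automorphisms are the maps $(i,g)\mapsto(\pi i,g_ig)$, where $\pi$ permutes the channels within each hidden layer, $g_i\in G$, and $g_i=1$ for the input and output channels. Such a map moves the parameter $w_{ji}(g)$ to $w_{\pi j,\pi i}(g_jgg_i^{-1})$.*

The proof is in Appendix B.1. We call this group $\Gamma$. It contains the translation group $G^C$.

### 2.3 Encodings and metanetworks

The *variables* are the parameters and the entries of $x$. An *encoding* is a finite directed multigraph $X$ in which every node and edge has a fixed label and carries at most one variable. The label records whether a variable is present, and a variable may occur many times. The size $|X|$ counts nodes and edges. Substituting values gives a graph with features, $X(\theta,x)$.

A GMN applies finitely many layers of the form

$$v_a\gets F_1\Big(v_a,\sum_{e:\,b\to a}F_2(v_a,v_b,e,u),u\Big),\qquad e\gets F_3(v_a,v_b,e,u),\qquad u\gets F_4\Big(\sum v_a,\sum e,u\Big),$$

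and outputs the global feature $u$. The $F_k$ are arbitrary continuous maps, and all dimensions are unrestricted.

**Definition.** An encoding is *symmetric* if every GMN has the same output on $X(\theta,x)$ and $X(\gamma\theta,x)$, for all $\theta$, $x$ and $\gamma\in\Gamma$. It is *expressive* if GMNs uniformly approximate $(\theta,x)\mapsto f_\theta(x)$ on every compact set. It is *expressive in general position* if they do so on compact sets on which the parameters are pairwise distinct.

Let $s(G)$ be the least size of a symmetric expressive encoding. Let $s_{\rm gen}(G)\le s(G)$ be the corresponding quantity in general position. Symmetry constrains only the outputs: we do not assume that $\Gamma$ acts on $X$.

The parameter graph of Lim et al. labels each kernel entry with its position. A GMN on it can output $\sum w_{ji}(1)$, summed over the inner kernels, so this encoding is not symmetric.

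**Colour refinement.** Initially the colour of a node is its feature. In each round we append the multiset of pairs (edge feature, colour of tail) over its incoming edges. Two graphs are *indistinguishable* if their multisets of colours agree in every round. We use a standard fact (Xu et al., 2019; Morris et al., 2019; Azizian and Lelarge, 2021).

**Lemma 1.** *All GMNs agree on $X(\theta,x)$ and $X(\theta',x')$ if and only if these graphs are indistinguishable. A continuous function on a compact set of inputs is uniformly approximable by GMNs if and only if it agrees on all indistinguishable pairs in that set.*

*Proof.* By induction, GMN states are functions of the initial features, the colours and the colour multisets. Conversely, continuous maps can one-hot encode the finitely many colours that occur in two given graphs up to a given round. Scalar GMN outputs form an algebra containing the constants, so the Stone–Weierstrass theorem gives the second statement. ∎

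## 3 The Size of Expressive Encodings

Let $P$ be a finite $p$-group. For a complex irreducible representation $\rho$ of $P$, let $d_\rho$ be its dimension. Let $f_\rho$ be its number of Galois conjugates, which is the degree over $\mathbb Q$ of the field generated by its character values. Define

$$R(P)=\sum_\rho d_\rho^2f_\rho .$$

The implied constants in both theorems are absolute.

**Theorem 1 (all weights).** *Consider the networks of Section 2.1.*

*(a) For every finite group $G$ and every $p$-subgroup $P\le G$,*
$$s(G)\ge\kappa\max\{n,\ (R(P)-1)/6\}.$$
*If $P$ is abelian of order $p^m$, then also $s(G)=\Omega(\kappa\,mp^{m+1})$.*

*(b) If $G$ is nilpotent and its largest Sylow subgroup $P$ has order $p^m$, then*
$$s(G)=O\big(\kappa\,(n+R(P)+mp^{m+1})\big).$$
*An encoding of this size exists in which every parameter occurs exactly once.*

Every nontrivial $\rho$ has $f_\rho\ge p-1$, because some element acts as a scalar of order $p$. Hence $p^{m+1}=O(R(P))$, and (b) is tight up to $O(\log n)$ for every nilpotent group.

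If $P$ is abelian of exponent $q$, then $R(P)=\sum_\chi\varphi(\operatorname{ord}\chi)$, where $\varphi$ is Euler's function. This lies between $|P|q/4$ and $|P|q$. So for every abelian $G$ the bounds match:

$$s(G)=\Theta\big(\kappa\,(n+p^m(q+pm))\big).$$

The groups p4 and p4m add quarter turns, and in the second case reflections, to the translations $\mathbb Z_q^2$. For $q=2^k$ they are 2-groups of exponent at most $4q$, so $R(G)\le4qn$. Part (a), applied to the translation subgroup, gives the matching lower bound in Table 1.

**Theorem 2 (general position).** *For the same networks, let $q$ be the largest prime power that is the order of an element of $G$. Then*
$$s_{\rm gen}(G)\ge\kappa\max\{n,\ q^2/6\}.$$
*If $G$ is abelian, then $s_{\rm gen}(G)=\Theta(\kappa(n+q^2))$.*

**Idea of the proofs.** Take $G=\mathbb Z_p$. The kernel $w_{ji}$ responds only to the difference $g_j-g_i$ of two translations. If nothing in the graph ties this difference to a second, independent translation, then the kernel can be shifted alone and no GMN notices. An edge that makes such a tie has at least $p^2$ images under $\Gamma$.

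For general groups, we apply this argument to weights that are constant on cosets, once for each Galois class of irreducible representations. We then show that the costs add (Appendix C). The upper bound splits convolution into representations by steps that commute with both translations (Appendix A).

## 4 Related Work

**Metanetworks.** Navon et al. (2023) and Zhou et al. (2023) introduced permutation-equivariant layers on weight spaces. Lim et al. (2024) and Kofinas et al. (2024) developed graph encodings. For MLP inputs, Dayan et al. (2026) prove universality for function-space functionals, and for all continuous invariant functionals in general position. Our two regimes follow their distinction. Wolanowsky et al. (2026) use auxiliary nodes and coupling edges to capture the symmetries of transformers. Our lower bounds allow all additions of this kind. We know of no earlier superlinear lower bound on the size of encodings of convolutional networks.

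**Symmetric circuits.** Anderson and Dawar (2017) and Dawar and Wilsenach (2020) analyse circuits with symmetric-group actions through supports. Lemma 3 below is an analogue of their reduction to rigid circuits. Bhattacharyya (2026) applies this framework to neural architectures and leaves translation groups open, noting that supports do not carry over.

The closest group action is that of He and Rossman (2023). They bound the size of formulas for iterated group products that are invariant under translations between consecutive factors. We bound graphs in which intermediate results may be reused and nodes compute arbitrary functions. Changing a graph by a local twist that refinement cannot detect is an idea of Cai, Fürer and Immerman (1992).

**Fast convolution.** Bürgisser and Lotz (2004) prove an $\Omega(n\log n)$ bound for cyclic convolution by bounded-coefficient circuits, with no symmetry assumption. Our construction draws on Roquette's (1958) reduction for representations of $p$-groups and on Baum's (1991) Fourier transforms along a chief series. The splitting over primes is inspired by Good's (1958) prime-factor algorithm.

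## 5 Conclusion

For full-kernel convolutions, an encoding cannot in general be symmetric, expressive and linear in the parameter count at once. Over abelian groups we have determined the least possible size up to a constant factor. It ranges from the size of the parameter graph to the size of the computation graph.

**Limitations.** The results concern full-size kernels. Independent translations do not preserve the support of a small filter, so ordinary $3\times3$ CNNs are not covered. Our encodings carry raw parameters and not precomputed functions of them. For groups other than abelian $p$-groups, the constructions may use high-dimensional messages.

**Future work.** A logarithmic gap remains for some nonabelian nilpotent groups. We have no general matching upper bound outside nilpotent groups, or for $s_{\rm gen}$ outside abelian groups.

## A Graph Constructions

All edges below are present in both directions. Each family of nodes, and each direction of each family of edges, has its own label.

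A *procedure* is a deterministic message-passing algorithm with a fixed number of rounds and arbitrary states. The state of a node is a function of its colour. By Lemma 1, an encoding is therefore expressive if some procedure computes $f_\theta(x)$ on individually labelled output nodes.

A *$G$-gadget* is a labelled graph with an action of $G\times G$ and three *ports*, each a copy of $G$. The pair $(g',g)$ acts on the input port by $t\mapsto gt$, on the output port by $t\mapsto g't$, and on the kernel port by $t\mapsto g'tg^{-1}$. We require a procedure that, given $a$ on the input port and $w$ on the kernel port, computes $w*a$ on the output port.

### A.1 Groups of prime-power order

**Lemma 2.** *A group $P$ of order $p^m$ has a connected gadget of size $O(R(P)+mp^{m+1})$. In every stable colouring that refines its labels, the colour classes of each port have sizes that are powers of $p$.*

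We use the following classification. A $p$-group with no noncyclic abelian normal subgroup is cyclic, or is a dihedral, semidihedral or generalized quaternion 2-group (Gorenstein, 1980, Theorem 5.4.10).

*Proof.* On $\mathbb R^P$ define $(r_ha)(g)=a(gh)$. For $K\le P$, let $\Pi_K$ be the average of $r_k$ over $k\in K$. For $K\trianglelefteq H\le P$, put

$$U(H,K)=\{(h,h')\in H\times H: hK=h'K\},\qquad W(H,K)=(P\times P)/U(H,K).$$

Then $|W(H,K)|=[P:H]^2|H/K|$. A function on $W(H,K)$ is the same as a $P\times P$ matrix $T$ that satisfies $T=T\Pi_K$ and commutes with $r_h$ for all $h\in H$. Convolution matrices are the functions on $W(P,1)$. The group $P\times P$ acts on all coset spaces from the left, and every edge family below is invariant under this action.

**Averaging.** Suppose $K\le K'\trianglelefteq H'\le H$. Join two cosets in $W(H,K)$ and $W(H',K')$ if they intersect. Both subgroups contain $U(H',K)$, so this joins at most $[H:H']\,|W(H,K)|$ pairs. Averaging $T$ along these edges gives $\Pi_{K'}T\Pi_{K'}=T\Pi_{K'}$ on $W(H',K')$.

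**Tasks.** A task is a triple $(H,K,Z)$ in which $Z/K$ is a central subgroup of order $p$ of $S=H/K$. Its data are a matrix $T$ on $W(H,K)$ with $T\Pi_Z=0$, and a function $a$ on an input copy of $P/K$. It must produce $Ta$ on an output copy of $P/K$.

Let $R(H,K,Z)$ be the sum of $d_\rho^2f_\rho$ over the irreducible representations of $S$ that are nontrivial on $Z/K$. We show by induction on $|S|$ that the task can be solved with size at most

$$\beta\,[P:H]^2\big(R(H,K,Z)+p|S|\log_p|S|\big),\tag{1}$$

where $\beta$ is an absolute constant.

*Case 1: $S$ has no noncyclic abelian normal subgroup.* Add a node for each pair $(yK,gK)$. Join it to its output node, its input node and its coset in $W(H,K)$. These nodes compute the matrix product directly, with size $O([P:H]^2|S|^2)$.

It suffices to check that $R(H,K,Z)\ge|S|^2/16$. If $S$ is cyclic, then $R(H,K,Z)=\varphi(|S|)^2$. Otherwise $S$ has a cyclic subgroup of index two. Its $|S|/4$ faithful characters induce, in pairs, $|S|/8$ Galois-conjugate irreducible representations of dimension two. These contribute $|S|^2/16$.

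In the remaining cases, take a noncyclic abelian normal subgroup of $S$, multiply it by $Z/K$, and pass to the elements of order dividing $p$. A chief series through $Z/K$ and this subgroup gives $A\trianglelefteq H$ with $Z<A$ and $A/K\cong\mathbb Z_p^2$.

Let $K_1,\dots,K_p$ be the subgroups strictly between $K$ and $A$ other than $Z$. A character of $A/K$ is nontrivial on $Z/K$ exactly when its kernel is one of the $K_s/K$. Hence $\Pi_K-\Pi_Z=\sum_s(\Pi_{K_s}-\Pi_A)$. Since $T\Pi_Z=T\Pi_A=0$, we obtain

$$Ta=\sum_{s=1}^p(T\Pi_{K_s})(\Pi_{K_s}a).\tag{2}$$

*Case 2: $A/K$ is central in $S$.* Attach the $p$ tasks $(H,K_s,A)$ by averaging edges, and add their outputs as in (2). This costs $O(p|W(H,K)|)$. Each representation counted by $R(H,K,Z)$ is trivial on exactly one $K_s$, so

$$R(H,K,Z)=\sum_sR(H,K_s,A).$$

The logarithmic terms of the subtasks sum to $p|S|(\log_p|S|-1)$. This leaves enough in (1) to pay for the attachment.

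*Case 3: $A/K$ is not central in $S$.* The image of $S$ in $\mathrm{GL}_2(\mathbb F_p)$ has order $p$. So the centralizer $H'/K$ of $A/K$ has index $p$, and any $h\in H\setminus H'$ permutes the $K_s$ cyclically. With $T_1=T\Pi_{K_1}$, equation (2) becomes

$$Ta=\sum_{s=0}^{p-1}r_h^{s}\,T_1\,\Pi_{K_1}r_h^{-s}a .$$

Attach the single task $(H',K_1,A)$ by averaging edges, and run it on these $p$ inputs in parallel. Edges joining $gK$ to $ghK$ in the input and output copies of $P/K$ implement $r_h^{\pm1}$. The added cost is again $O(p|W(H,K)|)$.

A representation counted by $R(H,K,Z)$ lies over exactly one character of $A/K$ with kernel $K_1/K$. The stabilizer of this character is $H'/K$. By the Clifford correspondence (Isaacs, 1976, Theorem 6.11), induction is a bijection from the representations counted by $R(H',K_1,A)$ to those counted by $R(H,K,Z)$. It commutes with Galois conjugation and multiplies dimensions by $p$. Therefore

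$$R(H,K,Z)=p^2R(H',K_1,A).$$

Since $[P:H']^2=p^2[P:H]^2$ and $|H'/K_1|=|S|/p^2$, bound (1) follows.

**The gadget.** Take a chief series $1=N_0<\dots<N_m=P$. Above each port, build the tower of quotients $P/N_s$, joined by the quotient maps. Join the three top nodes to each other. Averaging along the towers supplies the data for

$$T=T\Pi_P+\sum_{s<m}T(\Pi_{N_s}-\Pi_{N_{s+1}}).$$

The top nodes handle the first term, and the task $(P,N_s,N_{s+1})$ handles term $s$. The results are added along the output tower. Summing (1) gives the stated size.

Finally, put a directed $p$-cycle on each fibre of $P/N_s\to P/N_{s+1}$, given by multiplication by a fixed generator of $N_{s+1}/N_s$. This generator is central, so the cycles are invariant. They add $O(|P|)$ edges.

In a stable colouring, if two nodes of a cycle share a colour then so do their successors. Since $p$ is prime, the whole cycle then has one colour. A class at level $s$ lies over a single class at level $s+1$, and it meets all fibres over that class equally often. This common number is $1$ or $p$. By downward induction on $s$, all class sizes are powers of $p$. ∎

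### A.2 Proof of Theorem 1(b)

Write $G=P_1\times\dots\times P_k$ as the product of its Sylow subgroups, in decreasing order of size. Take a gadget for each $P_t$.

For each of the three ports, build a *prefix graph*. Level $t$ has node set $P_1\times\dots\times P_t$, and level $1$ is the port of the $P_1$-gadget. For $t\ge2$, join each node to its prefix at level $t-1$ and to its last coordinate in the port of the $P_t$-gadget. Level $k$ is the port for $G$. This adds $O(n)$ nodes and edges.

Run colour refinement inside this graph until it is stable, starting from the labels and the values of $a$ and $w$. We claim that every class at level $t$ is a product of classes of the ports of $P_1,\dots,P_t$.

Such a class lies in $A\times A'$, where $A$ is a class at level $t-1$ and $A'$ is a class in the port of $P_t$. By stability, its size is divisible by both $|A|$ and $|A'|$. These numbers are coprime by induction and Lemma 2. So the class is all of $A\times A'$, which proves the claim.

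Thus $a$ and $w$ are linear combinations of indicator functions of products of classes. Broadcast through the graph the two tables that give their values on each tuple of colours. Run each $P_t$-gadget in parallel on all pairs of class indicators. Each output node collects the results along its prefix edges and evaluates $w*a$ by bilinearity, using

$$\big(\mathbf 1_{\prod_t B_t}*\mathbf 1_{\prod_t A_t}\big)(y)=\prod_t(\mathbf 1_{B_t}*\mathbf 1_{A_t})(y_t).$$

For $t\ge2$, the $P_t$-gadget has size $O(|P_t|^2)$, and $|P_t|^2\le|P_1||P_t|\le n/2^{t-2}$. So these gadgets have total size $O(n)$. The $G$-gadget therefore has size $O(n+R(P)+mp^{m+1})$.

To encode the network, use one node per neuron and one node per bias, joined to the neurons of its channel. Add one $G$-gadget for each of the at most $3\kappa$ kernels. Place the parameters on its kernel port, and match its other ports to the neurons of the two channels. Input neurons carry $x$. Label input and output neurons individually, and share all other labels within a layer.

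The group $\Gamma$ acts on this encoding, so it is symmetric. Running the gadgets layer by layer computes $f_\theta(x)$. ∎

### A.3 The upper bound in Theorem 2

Write $G=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_k}$ with prime powers $q=q_1\ge\dots\ge q_k$. The encoding has the following parts.

- Each channel has a hub, which carries its bias if it has one. The hub is joined to all nodes of $k$ directed cycles $\mathbb Z_{q_t}$. The cycle nodes of the input and output channels are labelled individually.
- Each kernel has its own copies of the sets $\mathbb Z_{q_t}$ and a prefix graph over them, whose last level carries the parameters.
- For each kernel $w_{ji}$, each $t$ and each $(g,y)\in\mathbb Z_{q_t}^2$, there is a node joined to $g$ in channel $i$, to $y$ in channel $j$, and to $y-g$ in the kernel's copy.
- There are $n$ individually labelled nodes carrying $x$.

As above, $\sum_{t\ge2}q_t^2\le2n$, so the size is $O(\kappa(n+q^2))$. The group $\Gamma$ acts on the encoding.

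If the parameters are distinct, refinement gives every node a different colour. It first separates the parameter nodes, their prefixes and their coordinates. Then, starting at the input channel, it separates the nodes $(g,y)$, the next cycles and their hubs, layer by layer.

An indistinguishable graph $X(\theta',x')$ is therefore isomorphic to $X(\theta,x)$. The isomorphism fixes the nodes carrying $x$, permutes hubs within layers, and rotates their cycles. The nodes $(g,y)$ force it to translate each kernel by the difference of the two rotations. Hence $x'=x$ and $\theta'\in\Gamma\theta$, and Lemma 1 applies. ∎

## B Theory: The Structure of Symmetric Encodings

### B.1 Proof of Proposition 1

The stated maps preserve edges and ties, and substitution gives their action on parameters.

Conversely, an automorphism preserves layers. It permutes channels, because the bias edges of a channel form one tied class. Suppose it acts on channel $i$ by $g\mapsto g_ig$, and on a channel $j$ of the next layer by a bijection $\eta$. The edges $(i,1)\to(j,1)$ and $(i,g)\to(j,g)$ are tied. So $\eta(1)g_i^{-1}=\eta(g)g^{-1}g_i^{-1}$, that is, $\eta(g)=\eta(1)g$. Induction from the input channel finishes the proof. ∎

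### B.2 From invariant outputs to a group action

Give all variables distinct values $(\theta^*,x^*)$, and take the stable colour classes of $X(\theta^*,x^*)$. Each class has a label, a cardinality and at most one variable.

Group together the edges of $X$ that have the same label, variable, tail class and head class. Call each group an *arc*. By stability, every node of the head class receives the same number of edges of the arc. This number is its *multiplicity*.

Let $Y$ be the undirected graph whose vertices are the classes, the arcs and the variables. Each arc is joined to its tail and its head. Each class or arc is joined to its variable, if it has one. Then

$$|E(Y)|\le3|X|.\tag{3}$$

Automorphisms of $Y$ are required to preserve the three kinds of vertex, the labels, cardinalities and multiplicities, and the roles of head and tail.

For arbitrary $(\theta,x)$, induction on the rounds shows that colours are constant on classes and can be computed on $Y$. The colour of a variable is its value. The colour of an arc consists of its label, its value and the colour of its tail. A class appends the colours of its incoming arcs, counted with multiplicity.

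**Lemma 3.** *If $X$ is symmetric, the action of $\Gamma$ on the variables extends to an action on $Y$.*

*Proof.* The graph $X(\gamma\theta^*,x^*)$ arises from $X(\theta^*,x^*)$ by renaming distinct values, so it has the same stable classes. By symmetry and Lemma 1, the two graphs are indistinguishable. Matching classes of equal colour, one round after stabilization, gives an automorphism of $Y$ that extends $\gamma$.

An automorphism that fixes every variable preserves all colours of $X(\theta^*,x^*)$. It therefore fixes every class and every arc. So extensions are unique, and they compose. ∎

### B.3 Every kernel needs a link

Fix an inner kernel $w_{ji}$, a subgroup $N\le G$, and a one-dimensional character $\chi$ of $N$ of order $q=p^k>1$. Let $H=\ker\chi$. Identify $\delta\in\mathbb Z_q^C$ with the character $(g_l)_l\mapsto\prod_l\chi(g_l)^{\delta_l}$ of $N^C$.

For a vertex or edge $y$ of $Y$, let $D_y\le\mathbb Z_q^C$ consist of the characters that are trivial on the stabilizer of $y$ in $N^C$. Let $\bar D_y\le\mathbb F_p^C$ be its reduction modulo $p$. Both are constant on $N^C$-orbits.

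Let $\ell\le\mathbb F_p^C$ be the line spanned by $\varepsilon_j-\varepsilon_i$, where the $\varepsilon_l$ are the standard basis vectors. Call a vertex $u$ *aligned* if $\bar D_u=\ell$. The variables $w_{ji}(g)$ with $g\in N$ are aligned. A variable outside this kernel is fixed by factor $i$ or factor $j$ of $N^C$, so it is not aligned.

A *link* is an edge $e=\{u,v\}$ with $u$ aligned and $\bar D_v\not\subseteq\ell$. The ends of an edge have different kinds, so its stabilizer fixes both. Thus $D_e\supseteq D_u+D_v$ contains two vectors that are independent modulo $p$, and

$$D_e\text{ contains a copy of }\mathbb Z_q^2\quad\text{for every link }e.\tag{4}$$

**Lemma 4.** *If $X$ is symmetric and expressive, then a path of aligned vertices leads from a variable of $w_{ji}$ to the aligned end of a link. When $H=1$, expressiveness in general position suffices.*

*Proof.* Let $S$ be the set of vertices reachable through aligned vertices from the variables $w_{ji}(g)$, $g\in N$. This set is $N^C$-invariant. If the conclusion fails, every vertex $y\notin S$ with a neighbour in $S$ has $\bar D_y=0$.

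Choose $z\in N$ of order $p$ modulo $H$. Let $\alpha\in N^C$ equal $z$ in coordinate $j$ and $1$ elsewhere. If $\bar D_y=0$, then every character in $D_y$ is trivial on $\alpha$. Duality in the abelian group $(N/H)^C$ then gives

$$\alpha y\in H^Cy.\tag{5}$$

Define a permutation $\psi$ of the vertices of $Y$ by $\psi=\alpha$ on $S$ and $\psi=\mathrm{id}$ elsewhere. It maps $H^C$-orbits to $H^C$-orbits and fixes the entries of $x$.

**The twist is invisible.** Let $\theta$ be $H^C$-invariant, and let $\theta'=\psi\theta$, which is also $H^C$-invariant. For each vertex $y$ we construct a bijection $b_y$ from the neighbours of $y$ to those of $\psi y$. It preserves roles and multiplicities, and it satisfies $b_y(v)\in H^C\psi v$.

- If $y\in S$, take $b_y=\alpha$. Equation (5) handles the neighbours outside $S$.
- If $y\notin S$, take the identity on its neighbours outside $S$. If it has neighbours in $S$, use (5) to choose $h\in H^C$ with $h\alpha y=y$, and apply $h\alpha$ to those neighbours.

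Colours under $\theta'$ are constant on $H^C$-orbits. By induction on the rounds, the bijections $b_y$ show that $\psi y$ has the same colour under $\theta'$ as $y$ has under $\theta$. Since $\psi$ preserves the cardinalities of classes, $X(\theta,x)$ and $X(\theta',x)$ are indistinguishable.

**The twist changes the function.** Choose a chain of channels through $i$ and $j$, one in each layer. Set all kernels and biases off the chain to zero. Let every kernel on the chain be a multiple of $\mathbf 1_H$, and let $x=\mathbf 1_{\{1\}}$. For $g,g'\in N$,

$$\mathbf 1_{gH}*\mathbf 1_{g'H}=|H|\,\mathbf 1_{gg'H},\qquad \mathbf 1_{gH}*\mathbf 1_G=|H|\,\mathbf 1_G .$$

Pick $t_0,t_1$ with $\sigma(t_0)\ne\sigma(t_1)$. We can choose the multiples and biases successively so that each hidden preactivation on the chain is $t_1$ on $H$ and $t_0$ elsewhere, and so that $f_\theta(x)=\mathbf 1_H$.

This $\theta$ is $H^C$-invariant. The twist replaces $\mathbf 1_H$ by $\mathbf 1_{zH}$ in $w_{ji}$ and changes nothing else. Hence $f_{\theta'}(x)=\mathbf 1_{zH}$. Every GMN errs by at least $1/2$ on one of these two inputs, which contradicts expressiveness.

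When $H=1$, the twist is invisible for every $\theta$. By continuity, $f_\theta(x)\ne f_{\psi\theta}(x)$ still holds after a small perturbation that makes all parameters distinct. ∎

## C Theory: Lower Bounds

Throughout, $X$ is symmetric. It is expressive in general position in C.1, and expressive in C.2 and C.3.

### C.1 The lower bound in Theorem 2

The network in Lemma 4 shows that $f_\theta$ depends on each inner kernel, and by continuity it does so in general position. So some variable of each inner kernel occurs in $X$. The group $G^C$ is transitive on the variables of a kernel, so by Lemma 3 they all occur. Hence $|X|\ge\kappa n$.

Now take $N$ cyclic of order $q$ and $H=1$. Lemma 4 gives a link for each inner kernel. By (4), its $N^C$-orbit has $|D_e|\ge q^2$ edges. An orbit of edges contains links for at most two kernels, since the aligned end determines $\ell$. Thus $|E(Y)|\ge\kappa q^2/2$, and (3) gives $|X|\ge\kappa q^2/6$. ∎

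### C.2 The first bound in Theorem 1(a)

The bound $\kappa n$ follows from C.1. For the other term, let $B=P^C$.

**Types.** Every irreducible representation $\rho$ of a $p$-group is induced from a one-dimensional character of a subgroup (Isaacs, 1976, Corollary 6.14). Let $q_\rho$ be the least order of such a character. The *height* of $\rho$ is the pair $(d_\rho,q_\rho)$, ordered lexicographically. It is constant on the Galois class $[\rho]$.

A *type* $\tau$ consists of an inner kernel $w_{ji}$ and a nontrivial class $[\rho]$. An irreducible representation $\boxtimes_{l\in C}\pi_l$ of $B$ *has type* $\tau$ if $\pi_i,\pi_j\in[\rho]$ and every other $\pi_l$ has smaller height. Each representation has at most one type.

For a $B$-orbit $U$ of vertices of $Y$, let $M_\tau(U)$ be the sum of the constituents of type $\tau$ in the permutation representation $\mathbb C[U]$. Define

$$\operatorname{cost}(\tau)=\sum_{(O,U)}\frac{|O|}{|U|}\dim M_\tau(U),$$

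where $O$ ranges over the $B$-orbits of edges, and $U$ over the two orbits of ends of $O$. Since $\sum_\tau\dim M_\tau(U)\le|U|$,

$$\sum_\tau\operatorname{cost}(\tau)\le2|E(Y)|\le6|X|.\tag{6}$$

**The cost of one type.** Fix $\tau$, and write $d=d_\rho$, $f=f_\rho$ and $q=q_\rho>1$. Write $\rho=\operatorname{Ind}_N^P\chi$ with $\chi$ of order $q$. We use two observations.

1. As $a$ ranges over the units of $\mathbb Z_q$, the representation $\operatorname{Ind}\chi^a$ ranges over $[\rho]$. It takes each value $\mu=\varphi(q)/f$ times.
2. If $p\mid a$, every constituent of $\operatorname{Ind}\chi^a$ has smaller height than $\rho$. Indeed, it either has smaller dimension, or equals $\operatorname{Ind}\chi^a$ and is induced from a character of smaller order.

Lemma 4 gives a link $e$ for $(N,\chi)$, with aligned end $u$. Put $O=Be$, $U=Bu$ and $M=M_\tau(U)$. Writing stabilizers as subscripts and using (4),

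$$\frac{|O|}{|U|}=[B_u:B_e]\ge[N^C_u:N^C_e]\ge\frac{|D_e|}{|D_u|}\ge\frac{q^2}{|D_u|}.\tag{7}$$

Each $\delta\in D_u$ has an $N^C$-eigenvector in $\mathbb C[N^Cu]\subseteq\mathbb C[U]$. Exactly $(1-1/p)|D_u|$ of these $\delta$ are nonzero modulo $p$. For such $\delta$, the entries $\delta_i,\delta_j$ are units and all other entries are divisible by $p$. The eigenvector generates a quotient of $\boxtimes_l\operatorname{Ind}\chi^{\delta_l}$. By the two observations, it lies in $M$. These eigenvectors are linearly independent.

As a representation of factors $i$ and $j$ of $B$, the space $M$ is a sum of $\dim M/d^2$ representations $\rho'\boxtimes\rho''$ with $\rho',\rho''\in[\rho]$. In each summand, the eigenvectors with characters $\chi^a\boxtimes\chi^b$, for units $a,b$, span a space of dimension $\mu^2$. This follows from Frobenius reciprocity and the first observation. Therefore

$$\frac{\mu^2}{d^2}\dim M\ge(1-1/p)|D_u|.$$

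Combining this with (7) and $\varphi(q)=(1-1/p)q$ gives

$$\operatorname{cost}(\tau)\ge\frac{(1-1/p)\,q^2d^2f^2}{\varphi(q)^2}\ge d^2f^2 .$$

The class $[\rho]$ has $f$ members, so these lower bounds sum over all types to $\kappa(R(P)-1)$. Now apply (6). ∎

### C.3 The second bound in Theorem 1(a)

Let $P$ be abelian of order $p^m>1$. We keep the notation of C.2, where now $N=P$ for every type. Give the type $(w_{ji},[\chi])$ the *mass* $\varphi(q)$, where $q$ is the order of $\chi$. The total mass is $\kappa(p^m-1)$.

For each type, choose a shortest path $u_0,\dots,u_t$ as in Lemma 4, ending at a link $e$. The group $B$ preserves alignment and links, so the $u_s$ lie in different $B$-orbits. Write $|Bu_s|=p^{m_s}$. Since $u_0$ is a kernel variable, $m_0=m$. We divide the types into two sets.

**Types with $|Be|\le p^{m/2}$.** Each $u_s$ is aligned, so $\dim M_\tau(Bu_s)\ge\varphi(q)$. The orbit of the edge $\{u_{s-1},u_s\}$ has at least $p^{m_{s-1}}$ elements. Since $p^k\ge pk$ for every integer $k$, and $m_t\le m/2$,

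$$\operatorname{cost}(\tau)\ge\varphi(q)\sum_{s=1}^tp^{m_{s-1}-m_s}\ge\varphi(q)\,p\,(m-m_t)\ge\varphi(q)\,pm/2 .$$

By (6), these types have total mass $O(|X|/(pm))$.

**Types with $|Be|>p^{m/2}$.** Fix an orbit $O$ of size $p^r$ that contains the chosen link of such a type. Then $r>m/2$, and $r\ge2$ by (4). We bound the total mass of the types whose chosen link lies in $O$.

Let $A$ be the group of characters of $B$ that are trivial on the common stabilizer of the edges in $O$. Then $|A|=p^r$. Choosing coordinates greedily gives a set $C_0\subseteq C$ of at most $r$ channels on which $A$ projects injectively.

Suppose $O$ contains a link for $\chi$. By (4), $A\cap\langle\chi\rangle^C$ contains a copy of $\mathbb Z_q^2$. Its projection to $\langle\chi\rangle^{C_0}\cong\mathbb Z_q^{C_0}$ is again a copy of $\mathbb Z_q^2$, so it has rank two modulo $p$. On some pair of coordinates in $C_0$, it therefore projects onto $\langle\chi\rangle\times\langle\chi\rangle$.

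For a fixed pair of coordinates, the characters $\chi$ with this property generate a group $K$ such that the projection of $A$ contains $K\times K$. Thus $|K|\le p^{r/2}$. For each $\chi$, the orbit $O$ contains links for at most two kernels. So the mass assigned to $O$ is at most

$$2\binom r2p^{r/2}\le\frac{|O|}{p}\cdot\frac{r^2}{2^{r/2-1}}=O\Big(\frac{|O|}{pr}\Big)=O\Big(\frac{|O|}{pm}\Big).$$

Summing over $O$ and using (3), these types also have total mass $O(|X|/(pm))$.

Together, the two estimates give $\kappa(p^m-1)=O(|X|/(pm))$, that is, $|X|=\Omega(\kappa\,mp^{m+1})$. ∎
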